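# Edge Memory Makes Local Exploration Exponentially Slow

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case cover time of a walk that moves along a uniformly random open edge while the edges of a base graph open and close independently under a common Markov rule. Lamprou, Martin and Spirakis proved a polynomial bound for memoryless edges and left the case of edges with memory unresolved. We show that the memoryless case is the only polynomial one. For all birth and death probabilities $\alpha,\beta\in(0,1)$ with $\alpha+\beta\ne1$, the worst-case cover time is $e^{\Theta(n)}$, and this order is attained on trees of bounded degree. The same holds for almost every rule with a longer history. We also determine how large the degrees must be to remove the effect. At minimum degree $d$, the worst-case cover time is $n^{O(1)}\exp(\tilde\Theta(n/d^4))$, so the threshold for polynomial exploration is $d=n^{1/4+o(1)}$.

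**Keywords:** Random Walks; Edge-Markovian Graphs; Cover Time.

## 1. Introduction

An inspection robot is sent into a network of tunnels without a map. Tunnels flood and drain at random, independently of each other and all according to the same law. At every junction the robot takes a random tunnel among those that are passable. Nothing in this environment is adversarial, and no direction is preferred. One would expect the robot to inspect the network about as quickly as if the tunnels never flooded.

Lamprou, Martin and Spirakis (2018) formalized this process as the *random walk on what is available*. The edges of a connected base graph evolve independently under a rule that depends on their last $k$ states. For $k=0$ they confirmed the expectation, showing that the cover time is comparable to that of the base graph. For $k\ge1$ they gave an exponential-time algorithm that computes the cover time, but no bound on its order. The unresolved range includes the standard edge-Markovian model, $k=1$.

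The difficulty is that the stationary law of a snapshot depends on its degrees, and the degrees keep changing. In their study of flickering bandits, Chakraborty, Rege, Monteleoni and Chen (2026) approach this difficulty on the complete base graph with two ideas. The first is *regeneration*: a uniform move among many available edges erases the past. The second is a comparison of *two speeds*: exploration succeeds if the stationary law drifts slowly relative to the mixing of the walk.

Both ideas have loose analogues in our analysis of arbitrary base graphs. Regeneration at vertices of large degree cuts the trajectory into short pieces that can be analyzed separately. Within a piece, the drift of the stationary law leaves a small directional bias. The cover time then depends on how much of this bias the base graph can accumulate.

**Contributions.** We prove that every edge-Markovian rule with $\alpha+\beta\neq1$ has exponential cover time on some bounded-degree trees, and we give a matching upper bound (Theorem 1). This holds for the walk of Lamprou et al. and for the lazy walk of Chakraborty et al., and it extends to almost every rule of each history length. For the former walk we then find the dependence of the exponent on the minimum degree, up to logarithmic factors (Theorem 2). Finally, we show that equal-neighbor averaging can need exponential time under independent Markovian link failures (Corollary 3).

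**Related work.** Exponential lower bounds were known for adversarial graph sequences (Avin, Koucký and Lotker, 2008; Olshevsky and Tsitsiklis, 2013). Those constructions coordinate the changes of different edges, whereas our edges are independent, identically distributed and, for $k=1$, reversible in time. Polynomial bounds are known when all snapshots share a stationary law (Sauerwald and Zanetti, 2019; Shimizu and Shiraga, 2023). They are also known for walks that choose among all base edges, open or not (Lamprou et al., 2018; Hermon and Sousi, 2020). For such walks, regeneration times go back to Peres, Stauffer and Steif (2015). Cai, Sauerwald and Zanetti (2020) study mixing on edge-Markovian graphs with a complete base graph. Petit et al. (2018) observed that lasting edges give a walker memory of its past. Our mechanism resembles a Brownian ratchet (Reimann, 2002), in which unbiased fluctuations and spatial asymmetry produce a current. The proofs below do not rely on the results of these papers.

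## 2. Models and Problem Formulation

Let $H=(V,E)$ be a connected simple graph with $n$ vertices, and let $D_u$ be the degree of $u$ in $H$. In round $t$ the edges are updated, which gives a graph $G_t\subseteq H$ of *open* edges. The walker then moves from $X_{t-1}$ to $X_t$.

**Edge process.** A *rule of history $k$* is a function $\{0,1\}^k\to(0,1)$. It gives the probability that an edge is open, as a function of whether it was open in each of the previous $k$ rounds. All edges follow the same rule independently. The *state* of an edge is its record over the last $k$ rounds. It is an ergodic Markov chain, whose stationary law we call $\nu$. In stationarity, let $p$ be the probability that an edge is open, and let $\theta$ be the probability that an open edge is open in the next round.

**Edge-Markovian process.** For $k=1$, a closed edge opens with probability $\alpha$ and an open edge closes with probability $\beta$. Then
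$$p=\frac{\alpha}{\alpha+\beta},\qquad \theta=1-\beta,\qquad \lambda\triangleq1-\alpha-\beta .$$
An edge that is open with probability $q$ is open one round later with probability $p+\lambda(q-p)$. The rule is memoryless exactly when $\lambda=0$.

**The walk.** Fix $s\in\{0,1\}$. If $N\ge1$ edges at the current vertex are open, the walker crosses each with probability $1/(N+s)$ and otherwise stays. If $N=0$, it stays. The case $s=0$ is the walk of Lamprou et al., and $s=1$ is the lazy walk of Chakraborty et al.

We write $T_y$ for the hitting time of $y$. The cover time $t_{\rm cov}(H)$ is the expected time to visit every vertex, maximized over the starting vertex and the initial edge states.

The rule is fixed throughout. Constants $c,C>0$ may depend on it and may change from line to line. Given the entire past, the edges are open independently, with probabilities in $[\xi,1-\xi]$ for a constant $\xi>0$. Since $\mathbb E[1/(1+\mathrm{Bin}(j,\xi))]\le1/((j+1)\xi)$, a walker at $u$ satisfies, for each neighbor $v$,
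$$c/D_u\le \mathbb P(\text{move to }v\mid\text{past})\le C/D_u,\qquad \mathbb P(\text{stay}\mid\text{past})\le C/D_u. \tag{1}$$

## 3. A Hub-Based Construction

Our trees are assembled from two parts, with constants $M\gg b\gg1$.

- **Hubs (regeneration).** A hub is a vertex with $M$ pendant leaves. The walker stays among these leaves for so long that the neighboring edges forget their states.
- **Gadgets (bias).** A gadget consists of two vertices $u,v$ joined by an edge $e'$. The vertex $u$ has one further edge $e$, and $v$ has $b$ further edges $f_1,\dots,f_b$. These $b+1$ further edges are the *ports*, and each leads to a hub.

Take *spine hubs* $z_0,\dots,z_m$. Between $z_i$ and $z_{i+1}$ place a gadget, with $e$ attached to $z_i$ and $f_1$ attached to $z_{i+1}$. Attach each of $f_2,\dots,f_b$ to its own new *dead-end hub*. The result is a tree of maximum degree at most $M+2$ with $\Theta(m)$ vertices.

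## 4. Cover Time Guarantees

### 4.1 Arbitrary Base Graphs

**Theorem 1 (Exponential cover time).** *Fix $s\in\{0,1\}$.*

1. *For every rule and every connected $H$ with $n$ vertices, $t_{\rm cov}(H)\le e^{Cn}$.*
2. *For every edge-Markovian rule with $\alpha+\beta\ne1$ and all large $n$, there is an $n$-vertex tree of maximum degree at most $C$, with vertices $x,y$, such that for all initial edge states and all $T$,*
$$\mathbb P_x(T_y\le T)\le Te^{-cn}.$$
3. *For every $k\ge1$, the conclusion of part 2 holds for all rules in $(0,1)^{2^k}$ outside the zero set of a nonzero polynomial.*

*Proof (Sketch).* The full proof is in Appendix A. For large $M$, the walker enters each gadget with its edges close to equilibrium, whatever happened before. The probabilities of crossing a gadget in the two directions then differ by a relative amount of order $\kappa/b$, where $\kappa$ depends only on the rule. We show that $\kappa\ne0$ whenever $\lambda\neq0$. The walk on the spine therefore has a constant drift. ∎

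**Remark (A dichotomy).** If $\alpha+\beta=1$, the successive jumps form a simple random walk on $H$, and the waiting times have bounded mean. The cover time is then $O(n^3)$ by Aleliunas et al. (1979). Hence an edge-Markovian rule has polynomial cover time on all graphs if and only if it is memoryless.

### 4.2 Base Graphs of Large Minimum Degree

Large degrees fluctuate less in relative terms, so they slow the drift of the stationary law. Let $\mathrm{Cov}(n,d)$ be the largest cover time among connected graphs with at most $n$ vertices and minimum degree at least $d$.

**Theorem 2 (Degree threshold).** *Let $s=0$ and fix an edge-Markovian rule with $\alpha+\beta\ne1$. For $3\le d<n$,*
$$c\exp\Big(\frac{c\,n}{d^4\log^Cd}\Big)\le \mathrm{Cov}(n,d)\le n^C\exp\Big(\frac{C\,n\log^Cn}{d^4}\Big).$$
*Moreover, on $n$-vertex graphs of minimum degree at least $n^{1/4}\log^Cn$, the long-run fraction of time spent at $u$ is $(1+o(1))D_u/(2|E|)$, uniformly in $u$.*

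*Proof (Sketch).* The full proof is in Appendix B. We expand the stationary flow along an edge in powers of $1/d$. The terms of orders $d^{-1}$ and $d^{-2}$ only modify a vertex potential and the edge conductances. The first directional term on an edge $uv$ is
$$\frac{\beta\theta^2\lambda^2}{p^3}\Big(\frac1{D_u^2D_v}-\frac1{D_uD_v^2}\Big).$$
This bias has order $d^{-3}$. Up to logarithmic factors, a graph of minimum degree $d$ can accumulate it over $n/d$ layers and no more. ∎

### 4.3 Equal-Neighbor Averaging

Let $W_t$ be the transition matrix of the lazy walk on $G_t$. In the iteration $a_t=W_ta_{t-1}$, every vertex averages its value with those of its current neighbors.

**Corollary 3 (Slow consensus).** *Fix an edge-Markovian rule with $\alpha+\beta\ne1$, started in stationarity. For all large $n$ there are a bounded-degree tree on $2n$ vertices and $a_0\in\{0,1\}^{2n}$ such that $\mathbb E[\max a_t-\min a_t]\ge1-2te^{-cn}$ for all $t$.*

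*Proof.* Take two copies of the tree from Theorem 1 and join the two copies of $y$. Let $a_0$ be the indicator of the second copy. A stationary two-state chain is reversible, so $W_t\cdots W_1$ and $W_1\cdots W_t$ have the same law. Thus $\mathbb E\,a_t(w)=\mathbb E_w\,a_0(X_t)$. Apply Theorem 1 at the two copies of $x$. ∎

## 5. Conclusion

Any nonzero memory in an edge-Markovian rule raises the worst-case cover time from cubic to exponential. For the walk on what is available, the minimum degree that restores a polynomial bound on all graphs is $n^{1/4+o(1)}$. Our constants, including the degree bound of the trees, depend on the rule. We have not determined the logarithmic factors in Theorem 2, its analogue for the lazy walk, or the exceptional rules for $k\ge2$.

## Appendix A. Cover Time Analysis: Bounded-Degree Trees

An entry into a gadget is *fresh* if, at the moment of entry, the states of the gadget's edges are independent with law $\nu$, conditioned on the entry port being open. We first show that hubs make entries almost fresh. We then compute the bias under fresh entries.

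### A.1 Regeneration at a Hub

**Lemma 4 (Regeneration).** *Fix $b$ and start the walker at a hub $z$. Let $\sigma$ be the first round in which it crosses a port. As $M\to\infty$, the joint law of that port and of the states of its gadget's edges at time $\sigma$ converges in total variation to that of a fresh entry through a uniformly chosen port of $z$. The convergence is uniform in the initial edge states.*

*Proof.* Let $\omega_t$ be the vector of states of the edges in the gadgets adjacent to $z$. Let $N_t$ and $n_t\le2$ count the open leaf edges and the open ports at $z$. Run an auxiliary walker on the star formed by $z$ and its leaves. It is independent of $(\omega_t)$. The true walker can be made to follow it until $\sigma$. In a round that starts at $z$, it leaves through each open port with probability $1/(N_t+s+n_t)$.

Put $\ell=\lceil\sqrt M\rceil$. With probability $1-o(1)$ we have $N_t\ge\xi M/2$ for all $1\le t\le M^2$. By (1), we also have $\ell<\sigma\le M^2$ with probability $1-o(1)$.

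Condition on a history of the star and the auxiliary walker in which the bounds on $N_t$ hold, and fix $t\in(\ell,M^2]$. For every realization of the gadget edges, the survival factors of rounds $t-\ell+1,\dots,t-1$ have product $1-O(\ell/M)$. Also $1/(N_t+s+n_t)=(1+o(1))/N_t$. Given the gadget edges up to time $t-\ell$, the probability that $\omega_t=\omega$ is $(1+o(1))\nu^{\otimes}(\omega)$. Therefore
$$\mathbb P(\sigma=t,\ \text{port }i,\ \omega_t=\omega)=(1+o(1))\,c_t\,\nu^{\otimes}(\omega)\,\mathbf 1\{i\text{ is open in }\omega\},$$
where $c_t$ depends on neither $i$ nor $\omega$, and the error is uniform. Summing over $t$ and averaging proves the lemma. ∎

### A.2 The Bias of a Gadget

Under a fresh entry through $e$, let $A$ be the probability of leaving the gadget through one of the $f_i$. Under a fresh entry through $f_1$, let $B$ be the probability of leaving through $e$.

We compare these using an experiment that involves only $u$ and its two edges. The walker enters $u$ through $x\in\{e,e'\}$. The two edge states are independent with law $\nu$, conditioned on $x$ being open. Let $r$ be the probability that the walker first leaves $u$ through $x$. By symmetry, $r$ does not depend on $x$.

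If the walker leaves through $e'$ and $e'$ is open in the next round, we send it back to $u$ in that round. Let $J(x)$ be the probability that this happens and that its second stay at $u$ ends through $e$. Define
$$\kappa\triangleq\theta(1-r)-J(e)-J(e').$$

**Lemma 5 (First-order bias).** *As $b\to\infty$, $A-bB=\kappa/(pb)+o(1/b)$.*

*Proof.* **Step 1: stays at $v$.** By (1), a stay at $v$ ends through a specified edge with probability $O(1/b)$. It does so after more than one round with probability $O(b^{-2})$.

Outside an event of probability $o(b^{-2})$, the first stay at $u$ is shorter than $b/2$, and the number of open edges $f_i$ is $pb+O(b^{2/3})$ in each of the first $b$ rounds. In such a round, a walker at $v$ crosses a specified open edge with probability $(1+o(1))/(pb)$.

**Step 2: entry through $e$.** The walker reaches $v$ with probability $1-r$. To leave through $e$ afterwards, it must return to $u$. A delayed return, or two returns, has probability $O(b^{-2})$. Hence
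$$A=1-r-\frac{J(e)}{pb}+o(1/b).$$

**Step 3: entry through $f_1$.** The first stay at $v$ ends through $f_1$ with probability $r'=\theta/(pb)+o(1/b)$. The other $b$ edges at $v$ are exchangeable, so it ends through $e'$ with probability exactly $(1-r')/b$. Condition on this event.

At the crossing time, the state of $e$ has law $\nu$ and is independent of the other edges. For the state of $e'$ we distinguish three possibilities.

- If the crossing occurs in round 1, its law is exactly $\nu$ conditioned on being open.
- A crossing in round 2 has conditional probability $O(1/b)$. For $s=1$, the preceding stay changes that law by $o(1)$. For $s=0$, this possibility is exponentially unlikely.
- A later crossing has conditional probability $O(b^{-2})$.

So the entry into $u$ agrees with the experiment up to $o(1/b)$ in total variation. Arguing as in Step 2,
$$bB=\Big(1-\frac{\theta}{pb}\Big)\Big(1-r+\frac{J(e')}{pb}\Big)+o(1/b).$$
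Subtracting gives the claim. ∎

**Lemma 6 (The bias does not vanish).** *For an edge-Markovian rule with $\lambda\ne0$, we have $\kappa\ne0$.*

*Proof.* **Step 1: factorization.** Let $R(q)$ be the probability of leaving $u$ through the entry edge, if the other edge is open with probability $q$ at the time of entry. The function $R$ is affine, with $R(p)=r$ and $R(1)=1/2$.

In the experiment, let $q_*$ be the probability that both edges are open when the walker first leaves $u$. Sum over the two choices of $x$. By symmetry, leaving through $e'$ has total probability $1$, and doing so while $e$ is open has total probability $q_*$. One more update of the two independent edges gives
$$J(e)+J(e')=\theta\big[1-R\big(p+\lambda(q_*-p)\big)\big].$$
Consequently
$$\kappa=\theta\lambda\,(p-q_*)\big(R(0)-\tfrac12\big).$$

**Step 2: $R(0)\ne1/2$.** Start with the entry edge open and the other edge closed. One round later, this configuration has probability $(1-\alpha)(1-\beta)$ and the opposite one has probability $\alpha\beta$. The difference is $\lambda$. The two symmetric configurations favor neither exit. So $\delta=2R(0)-1$ satisfies $\delta=\lambda(1+s\delta)/(1+s)$, and $\delta=\lambda/(1+s-s\lambda)\neq0$.

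**Step 3: $q_*\ne p$.** Let $N_t$ count the open edges at $u$. It is a Markov chain, with kernel $K$ say, whose unique stationary law is $\mathrm{Bin}(2,p)$. Let $\sigma$ be the departure round, and put $\mu(i)=\mathbb E\,\#\{0\le t<\sigma:N_t=i\}$. Then
$$\mu K-\mu=\mathrm{Law}(N_\sigma)-\mathrm{Law}(N_0).$$
Both laws are supported on $\{1,2\}$, with masses $q_*$ and $p$ at $2$.

Suppose $q_*=p$. Then $\mu$ is invariant, so $\mu(2)/\mu(1)=p/(2(1-p))$. On the other hand, in a round with $i\ge1$ open edges, staying is $s/i$ times as likely as leaving. This gives $\mu(2)=p(1+s/2)$ and $\mu(1)=(1-p)(1+s)$. Their ratio is $(2+s)/(1+s)$ times the previous value, a contradiction. ∎

### A.3 Proof of Theorem 1

**Part 1.** Every vertex is adjacent to at most three vertices of a shortest path, so the degrees along such a path sum to at most $3n$. By (1) and $1/D\ge e^{-D}$, the walker follows the path with probability at least $e^{-Cn}$, from any state. Each expected hitting time is therefore at most $ne^{Cn}$. The cover time is at most $n$ times this.

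**Part 2.** By Lemmas 5 and 6, fix $b\ge2$ with $A\ne bB$. Let $B'$ be the probability that a fresh entry through $f_i$ leaves through a specified $f_j$ with $j\ne i$.

Suppose first that all entries are fresh. From a dead-end hub, the walker reaches the $f_1$ end of the gadget before the $e$ end with probability $B'/(B+B')$. The probabilities of crossing from one spine hub to the other are thus
$$P_{\rightarrow}=\frac Ab\Big(1+\frac{(b-1)B'}{B+B'}\Big),\qquad P_{\leftarrow}=B\Big(1+\frac{(b-1)B'}{B+B'}\Big).$$
They are unequal. After reversing the numbering of the spine if necessary, we have $P_\rightarrow<\varrho P_\leftarrow$ for some $\varrho<1$.

An *attempt* starts at a spine hub and ends at the first arrival at a spine hub after a port has been crossed. Under fresh entries, the number of dead-end visits in an attempt has a geometric tail. We may therefore apply Lemma 4 at each hub visit. As $M\to\infty$, an attempt from $z_i$ with $0<i<m$ ends at $z_{i+1}$ and $z_{i-1}$ with probabilities tending to $P_\rightarrow/2$ and $P_\leftarrow/2$, uniformly in the edge states. Fix $M$ so that the ratio of these probabilities is always at most $\varrho$.

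Then $\varrho^{-i}$, evaluated at the ends of attempts and stopped at $i\in\{0,m\}$, is a supermartingale. From $z_1$ and any edge states, the walker therefore reaches $z_m$ before $z_0$ with probability at most $\varrho^{m-1}$. Every passage from $z_0$ to $z_m$ contains a visit to $z_1$ that is followed by this event. A union bound over the time of that visit gives
$$\mathbb P_{z_0}(T_{z_m}\le T)\le T\varrho^{m-1}.$$
Take $m=\Theta(n)$, and attach the leftover vertices to $z_m$ as a path.

**Part 3.** The argument for part 2 used only $\kappa\ne0$. For fixed $k$, the quantities $\nu$, $\theta$, $r$ and $J$ are rational functions of the rule, since they are computed from stationary and absorption probabilities of finite Markov chains. So $\kappa$ is a rational function. Rules of history $k$ include the edge-Markovian rules, so by Lemma 6 it is not identically zero. ∎

## Appendix B. Cover Time Analysis: Large Minimum Degree

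### B.1 Notation and the Flow Identity

Throughout this appendix, $s=0$ and $k=1$. The chain $(X_t,G_t)$ is irreducible. In stationarity, define
$$\pi(u)=\mathbb P(X_0=u),\qquad \varphi(u)=\pi(u)/D_u,\qquad F(u,v)=\mathbb P(X_0=u,X_1=v).$$
By (1), $F(u,v)\asymp\varphi(u)$. In particular, $\varphi(w)\le C\pi(u)$ whenever $w$ and $u$ are adjacent.

Assume that all degrees lie in $[d,\Delta]$, where $\Delta$ is large and $d\ge\log^{C_0}\Delta$. The notation $\tilde O$ hides a factor $C\log^C\Delta$ with $C$ independent of $C_0$. We choose $C_0$ last, so that terms $\tilde O(1/d)$ are small.

To obtain both bounds of Theorem 2 from one calculation, fix $d'\in[d,d^2]$. Call a vertex *light* if its degree is below $d'$, and *heavy* otherwise. Assume that each light vertex has at most one light neighbor, its *partner*. For $d'=d$ this assumption is vacuous. Put $\varepsilon\triangleq1/(d^2d')$, so that $\varepsilon\ge d^{-4}$.

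**Proposition 7 (Flow identity).** *There is a function $\Phi(u)=(1+\tilde O(1/d))\varphi(u)$ such that, for all adjacent $u,v$ and some $c_{uv}\in[1/2,2]$,*
$$F(u,v)-F(v,u)=c_{uv}\big(\Phi(u)-\Phi(v)\big)+\Gamma\Big(\frac1{D_u^2D_v}-\frac1{D_uD_v^2}\Big)\Phi(v)+\tilde O(\varepsilon)\big(\Phi(u)+\Phi(v)\big),$$
*where $\Gamma=\beta\theta^2\lambda^2/p^3$.*

*Analysis overview.* Section B.2 reveals a little extra information, which makes the edges conditionally independent. Section B.3 estimates return probabilities. Section B.4 proves the proposition by splitting $F(u,v)$ according to the last visit to $v$. Sections B.5 and B.6 deduce Theorem 2.

### B.2 Conditional Edge Probabilities

In each round, give every edge an independent uniform label in $[0,1]$, and let the walker cross the open incident edge of smallest label. Let $Y_j$ be this label in round $j$, with $Y_j=1$ if no incident edge is open. Let $\mathcal H_j$ be generated by $G_0$, $X_0$ and $(X_i,Y_i)_{i\le j}$, and put $q_j(e)=\mathbb P(e\in G_j\mid\mathcal H_{j-1})$.

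The likelihood of each observation is a product over edges. By induction, the edges of $G_j$ are independent given $\mathcal H_{j-1}$. If $X_{j-1}=x$, the pair $(X_j,Y_j)$ has conditional density
$$q_j(xw)\prod_{f\ni x,\ f\ne xw}(1-q_j(f)y)\tag{2}$$
at $(w,y)$. It also has an atom of mass $\prod_{f\ni x}(1-q_j(f))$ at $(x,1)$.

Put $U(q)=p+\lambda(q-p)$ and $\psi_y(q)=q(1-y)/(1-qy)$. Bayes' rule gives
$$q_{j+1}(e)=\begin{cases}\theta&\text{if $e$ is crossed in round $j$},\\ U(\psi_{Y_j}(q_j(e)))&\text{for the other edges at }X_{j-1},\\ U(q_j(e))&\text{otherwise.}\end{cases}$$
We also use a *reference value* $q_j^u$. It starts from $q_1^u=p$ and is updated like an edge at $u$ that is never crossed and whose other end is never visited.

In log-odds coordinates, $\psi_y$ is a translation for $y<1$, while $\psi_1$ is constant. In these coordinates the derivative of $U$ is
$$\frac{q\theta}{U(q)}-\frac{q(1-\theta)}{1-U(q)}.$$
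This lies in $(-1,1)$ and is continuous on $[0,1]$. Hence there is a constant $\rho\in(|\lambda|,1)$ such that two values receiving the same $h$ consecutive updates differ by $O(\rho^h)$.

**Good histories.** Choose $L=\Theta(\log\Delta)$ with $\rho^L\le\Delta^{-10}$. Set $t=3L$ and $\Lambda=\log^3\Delta$, and run the stationary chain for $t$ rounds. Call round $j$ *good* if $Y_j\le\Lambda/D_{X_{j-1}}$. The walker moves in every good round. Given the past, a round is bad with probability at most $e^{-\xi\Lambda}$.

Fix an edge $uv$. The vertices within distance $t+1$ of $u$ have total stationary mass at most $(C\Delta^2)^{t+2}\pi(u)=e^{O(\log^2\Delta)}\varphi(u)$. So the walker both visits $\{u,v\}$ and has a bad round with probability at most $\Delta^{-10}\varphi(u)$. This is negligible in every estimate below, and we work on good histories from now on.

Let $L<j\le t$. Since $\psi_y(q)=q-q(1-q)y+O(y^2)$, an edge last crossed in round $i<j$ satisfies
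$$q_j(e)=p+(1-p)\lambda^{j-i}+O\Big(\Delta^{-10}+\Lambda\sum_{h\le j-2:\ X_h\in e}\frac1{D_{X_h}}\Big).\tag{3}$$
The middle term is absent if $e$ has not been crossed. The error is $\tilde O(1/d)$, and likewise $q^u_j=p+\tilde O(1/D_u)$.

It follows that $\sum_{f\ni x}|q_j(f)-p|=\tilde O(1)$ for every $x$. So for $y\le\Lambda/D_x$, the density (2) equals $q_j(xw)e^{-pD_xy}(1+\tilde O(1/d))$. Thus
$$\mathbb P(X_j=w\mid\mathcal H_{j-1})=\frac{q_j(xw)}{pD_x}\big(1+\tilde O(1/d)\big).\tag{4}$$
In particular, each step is within $\tilde O(1/d)$ in total variation of a simple random walk step on $H$. Given $\mathcal H_{j-1}$ and $X_j$, the variable $Z_j\triangleq pD_xY_j$ is within the same distance of an $\mathrm{Exp}(1)$ variable, and $Z_j\le\Lambda$ in a good round.

On the event $X_{t-1}=u$, the probability of moving to $v$ is $g(q_t(uv))$, where
$$g(q)\triangleq\int_0^1\frac{q}{1-qy}\prod_{f\ni u}(1-q_t(f)y)\,dy .$$
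The function $g$ does not depend on $v$. For $q,q'\in[0,1-\xi]$, the same estimate of the product gives
$$g(q)-g(q')=\frac{q-q'}{pD_u}\big(1+\tilde O(1/d)\big).\tag{5}$$

### B.3 Return Probabilities

Let $d_u^*=d'$ if $u$ is light and $d_u^*=d$ otherwise, so that $D_ud_u^*\ge dd'$. Given the past up to time $i$,
$$\mathbb P(X_{i+h}=u)\le C/d\quad(h\ge1),\qquad \mathbb P(X_{i+h}=u)\le C/d_u^*\quad(h\ge2).\tag{6}$$
The first bound follows from (1). For the second, let $u$ be light. Arrival from a heavy vertex has probability at most $C/d'$. Arrival from $u$ or its partner has probability at most $C/d^2\le C/d'$. The same bounds hold for simple random walk on $H$.

For that simple walk, let $Q_h(u,u)$ be the probability of a first return to $u$ at time $h$. Let $Q_h(v,u)$ be the probability of going from $v$ to $u$ in $h$ steps with no intermediate visit to $\{u,v\}$. Reversing paths shows that $Q_h(v,u)/D_u$ is symmetric in $u$ and $v$.

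**Lemma 8 (Returns).** *Let $L\le i\le t-h$ and $X_i=x\in\{u,v\}$. Assume $h\ge2$ if $x=v$, and $h\ge3$ if $x=u$. Let $\mathcal R$ be the event that $X_{i+1}\ne u$, $X_{i+h}=u$, and $v$ is not visited at times $i+1,\dots,i+h$. Then $\mathbb P(\mathcal R\mid\mathcal H_i)$ and $\mathbb E[Z_{i+1}\mathbf 1_{\mathcal R}\mid\mathcal H_i]$ both equal $Q_h(x,u)+\tilde O(1/(dd_u^*))$.*

*Proof.* From $\mathcal R$ and from the event defining $Q_h$, discard the following paths. For either walk, each class has probability $\tilde O(1/(dd_u^*))$.

- Paths that visit $\{u,v\}$ at a time in $[i+1,i+h-2]$. Apply (6) twice.
- Paths with $X_{i+h-1}=v$. These occur only for $x=u$, and have probability at most $C/(d_v^*D_v)\le C/(dd')$.
- Other paths in which $X_{i+h-1}$ is the partner of $u$. The preceding vertex is not $u$, so it is heavy. The probability is at most $C/(d'd)$.

On the remaining paths, $w=X_{i+h-1}$ has degree at least $d_u^*$, so the last step has probability $O(1/d_u^*)$. The law of $(Z_{i+1},X_{i+1},\dots,X_{i+h-1})$ is within $\tilde O(1/d)$ of that of an exponential variable and an independent simple random walk. Outside an event of probability $\tilde O(1/d)$, the vertex $w$ is being visited for the first time. In that case $wu$ has not been crossed, and by (3) and (4) the last step has probability $(1+\tilde O(1/d))/D_w$. Both estimates follow. ∎

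### B.4 Proof of Proposition 7

Call a quantity *negligible* if it is $\tilde O(\varepsilon)(\varphi(u)+\varphi(v))$. Define
$$F_0(u)=\mathbb E\big[\mathbf 1\{X_{t-1}=u\}\,g(q^u_t)\big]=(1+\tilde O(1/d))\varphi(u).$$
Then
$$F(u,v)-F_0(u)=\mathbb E\big[\mathbf 1\{X_{t-1}=u\}\big(g(q_t(uv))-g(q_t^u)\big)\big].\tag{7}$$

Let $j=t-h$ be the last round that starts at $v$. After round $j$, the values $q(uv)$ and $q^u$ receive the same updates. So histories with $h>L$, or with no such round, contribute negligibly to (7). We treat each $h\le L$ separately. Summing over $h$ costs only a logarithmic factor in the errors.

**Step 1: the walker leaves $v$ by another edge.** Here $X_j\ne u$ and $h\ge2$. There are three cases.

*(a) $X_{j-2}=u$.* By (3), $q_t(uv)-q_t^u=(1-p)\lambda^{h+1}+\tilde O(1/d)$. By (5) and Lemma 8, the contribution is, up to a negligible term,
$$\frac{(1-p)\lambda^{h+1}Q_h(v,u)}{pD_u}\,F(u,v).$$

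*(b) $X_{j-2}\neq u$, and the first visit to $v$ is at time $j-1$.* These conditions have probability $\pi(v)(1-\tilde O(1/d))-O(\varphi(u))$. The two values receive different updates only in round $j$. Each later update multiplies their difference by $\lambda(1+\tilde O(1/d))$. Hence
$$q_t(uv)-q_t^u=-(1-p)\lambda^hZ_j/D_v+\tilde O(1/(dD_v)).$$
By (5) and Lemma 8, the contribution is, up to a negligible term,
$$-\frac{(1-p)\lambda^{h}Q_h(v,u)}{pD_u}\,\varphi(v).$$

*(c) $X_{j-2}\ne u$, and $v$ was visited before time $j-1$.* Suppose $uv$ was crossed earlier. By (6), the crossing, the later visit to $v$ and the return to $u$ have joint probability $(\varphi(u)+\varphi(v))\tilde O(1/(dd_u^*))$. The integrand in (7) is $O(1/D_u)$. If $uv$ was never crossed, the probability is $\pi(v)\tilde O(1/(dd_u^*))$ and the integrand is $\tilde O(1/(D_uD_v))$. Both contributions are negligible.

In total, Step 1 contributes $a_{uv}(\lambda F(u,v)-\varphi(v))$, where
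$$a_{uv}=\frac{1-p}{p}\sum_{h=2}^L\lambda^h\frac{Q_h(v,u)}{D_u}=a_{vu}=O\Big(\frac1{dd'}\Big).$$

**Step 2: the walker crosses from $v$ to $u$, leaves, and returns.** Here $X_j=u$ and $h\ge3$. The value $h=2$ would require a bad round. By (3), $q_t(uv)-q_t^u=(1-p)\lambda^h+\tilde O(1/d)$. For $h\ge4$, Lemma 8 gives the contribution
$$\frac{(1-p)\lambda^hQ_{h-1}(u,u)}{pD_u}\,F(v,u),$$
up to a negligible term.

For $h=3$, the excursion is $u\to w\to u$ with $w\ne v$. Its second step has probability $\theta(1+\tilde O(1/d))/(pD_w)$. Its first step has probability $(1+\tilde O(1/d))/D_u$, except along the $\tilde O(1)$ previously crossed edges. Each of these changes the total by $O(1/(D_uD_w))$. This is $O(1/(dd_u^*))$ unless $w$ is the partner of $u$.

If the edge to a partner $w\ne v$ was crossed before, then $v$ is heavy and $u$ was visited before. Such histories have probability $\pi(u)\tilde O(1/(dd'))$. The return and the integrand supply a further factor $O(1/(dD_u))$, so their contribution is negligible. Hence $h=3$ contributes
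$$\frac{(1-p)\theta\lambda^3}{p^2D_u}\Big(Q_2(u,u)-\frac1{D_uD_v}\Big)F(v,u).$$

In total, Step 2 contributes
$$\Big(r'_u-\frac{\gamma_2}{D_u^2D_v}\Big)F(v,u),\qquad \gamma_2=\frac{(1-p)\theta\lambda^3}{p^2},$$
where $r'_u=O(1/D_u)$ does not depend on $v$.

**Step 3: the walker has just crossed from $v$ to $u$.** Here $h=1$ and $q_t(uv)=\theta$. With sums over the edges $f\ne uv$ at $u$, put
$$\delta=\sum_f(q_t(f)-p),\qquad S=D_u|q_t^u-p|+\sum_f|q_t(f)-p|=\tilde O(1).$$
For $y\le\Lambda/D_u$ we have
$$\prod_f(1-q_t(f)y)=(1-py)^{D_u-1}\big(1-\delta y+\tilde O(Sy^2)\big).$$
Insert this into $g(\theta)-g(p)$, and apply (5) to $g(p)-g(q_t^u)$. The result is
$$g(\theta)-g(q_t^u)=r''_u+\frac{pD_u(p-q_t^u)-(\theta-p)\delta}{(pD_u)^2}+\tilde O\Big(\frac S{dD_u^2}\Big)+O(\Delta^{-10}),\tag{8}$$
where $r''_u=(\theta-p)\int_0^1(1-py)^{D_u-2}dy=O(1/D_u)$.

The first term of (8) contributes $r_u''F(v,u)$, and the last is negligible. Call the two middle terms the *excess*. It is $\tilde O(S/D_u^2)$. We split according to the time of the first visit to $u$.

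*(a) The first visit is at time $t-4$ or earlier.* By (6), these histories have probability $\pi(u)\tilde O(1/(d_v^*D_v))$. Their excess contributes negligibly.

*(b) The first visit is at time $t-1$.* Then $q_t^u=p$. By (3), $S=\tilde O(1/d_u^*)$ unless a partner $w\ne v$ of $u$ was visited. Apart from that exception, the excess is $\tilde O(\varepsilon)$.

In the exceptional case, $v$ is heavy, the histories have probability $\pi(w)\tilde O(1/(dd'))$, and $S=\tilde O(1/D_w)$. They contribute $\tilde O(\varphi(w)/(dd'D_u^2))$. This is negligible because $\varphi(w)\le CD_u\varphi(u)$.

*(c) The first visit is at time $t-3$.* Histories with $X_{t-4}=v$ contribute $\tilde O(d^{-4})\varphi(v)$, which is negligible. In the others, the path ends with $w,u,v,u$ for some $w\ne v$.

Round $t-2$ lowers $q_t^u$ and each $q_t(f)$ by $\lambda^2p(1-p)Y_{t-2}+\tilde O(D_u^{-2})$. The crossing in round $t-3$ raises $q_t(wu)$ by $(1-p)\lambda^3$. There are further errors $\tilde O(1/d)$ on $\tilde O(1)$ edges. Writing $Z=Z_{t-2}$, we get
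$$D_u(p-q_t^u)=(1-p)\lambda^2Z+\tilde O(1/d),\qquad \delta=(1-p)(\lambda^3-\lambda^2Z)+\tilde O(1/d).$$
The excess is therefore
$$\frac{(1-p)\lambda^2\big(\theta Z-(\theta-p)\lambda\big)+\tilde O(1/d)}{(pD_u)^2}.$$
We may average this expression over all paths ending with $u,v,u$, because the added histories have already been shown to contribute negligibly for any integrand of size $\tilde O(D_u^{-2})$. By (4), these paths have probability $F(u,v)\theta(1+\tilde O(1/d))/(pD_v)$, and $Z$ has conditional mean $1+\tilde O(1/d)$. Up to a negligible term, the contribution is
$$\frac{\gamma_1}{D_u^2D_v}F(u,v),\qquad\gamma_1=\frac{(1-p)\theta\lambda^2(\theta-(\theta-p)\lambda)}{p^3}.$$

**Step 4: solving for the flows.** Put $r_u=r_u'+r_u''$ and $\Phi(u)=F_0(u)/(1-r_u)$. Then $\Phi=(1+\tilde O(1/d))\varphi$, so $a_{uv}(\Phi(v)-\varphi(v))$ is negligible. Up to a negligible term, Steps 1–3 give
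$$F(u,v)=(1-r_u)\Phi(u)+r_uF(v,u)+a_{uv}\big(\lambda F(u,v)-\Phi(v)\big)+\frac{\gamma_1F(u,v)-\gamma_2F(v,u)}{D_u^2D_v}.$$
Since $(1-p)(1-\lambda)=\beta$, we have $\gamma_1-\gamma_2=\Gamma$.

This equation and its counterpart with $u$ and $v$ exchanged form a linear system for $(F(u,v),F(v,u))$. Its matrix is $I+O(1/d)$, so negligible terms remain negligible in the solution.

For the input $(\Phi(u),\Phi(v))=(1,0)$, the solution has $F(u,v)-F(v,u)=1+O(1/d)$. This number is $c_{uv}$. For the input $(1,1)$, substitution shows that
$$F(u,v)=1+(\lambda-1)a_{uv}+\frac{\Gamma}{D_u^2D_v}+O(\varepsilon),$$
and symmetrically for $F(v,u)$. The term $(\lambda-1)a_{uv}$ cancels in the difference. Writing a general input as $\Phi(v)(1,1)+(\Phi(u)-\Phi(v))(1,0)$ proves the proposition. ∎

### B.5 Proof of the Lower Bound in Theorem 2

We may assume that $d$ is large, because $\mathrm{Cov}(n,d)$ is nonincreasing in $d$ and the claim is trivial for bounded $n$. Let $N=\lceil d\log^{C_1}d\rceil$.

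Arrange layers of sizes $d,N,N,2d$ in a row, and repeat this pattern $m=\lfloor n/(2N+3d)\rfloor$ times. Join the two layers of size $N$ in each period by a perfect matching. Join all other pairs of consecutive layers completely. If $m<2$ the claimed bound is trivial, so assume $m\ge2$.

The ends of a matching edge have degrees $d+1$ and $2d+1$. All other vertices have degree at least $N$. So Proposition 7 applies with $d'=N$ and $\Delta=d^2$. For large $C_1$, its error $\tilde O(\varepsilon)$ is $o(d^{-3})$.

The stationary net flow across any cut is zero. The edges between two consecutive layers are equivalent under layer-preserving automorphisms, so each carries zero net flow. By Proposition 7, $\Phi$ grows by a factor of at least $1+cd^{-3}$ across a matching edge. It changes by a factor $1+o(d^{-3})$ across every other edge.

Let $y$ be a vertex of degree $d+1$ in the first period. Comparing it with such a vertex in the last period gives
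$$\pi(y)\le C\exp\big(-c(m-1)/d^3\big).$$
Kac's return-time formula, applied to the set $\{X=y\}$ in the joint chain, gives $1/\pi(y)\le1+t_{\rm cov}\le2t_{\rm cov}$. Since $m\asymp n/N$, the lower bound follows. ∎

### B.6 Proof of the Upper Bound in Theorem 2

Take $\Delta=n$ and $d'=d$. If $n$ is bounded or $d<\log^{C_0}n$, the bound follows from part 1 of Theorem 1. Otherwise Proposition 7 applies.

**Lemma 9 (Limited accumulation of bias).** $\max\Phi/\min\Phi\le\exp(\tilde O(n/d^4))$.

*Proof.* **Step 1: level cuts.** Let $\Psi=\log\Phi$, and consider the cut defined by $\{\Psi>x\}$ or by $\{\Psi\ge x\}$. Write its edges as $uv$ with $u$ on the upper side. The net flow is zero, so Proposition 7 gives
$$\sum(\Phi(u)-\Phi(v))\le\varepsilon'\sum\Phi(u),\qquad\varepsilon'=\tilde O(d^{-3}).$$
Put $\eta=6\varepsilon'$, which we may assume is at most $\log2$. Call an edge *long* if $\Psi$ changes by more than $\eta$ along it, and *short* otherwise.

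A long edge has $\Phi(u)-\Phi(v)\ge3\varepsilon'\Phi(u)$. Hence $2\sum_{\rm long}\Phi(u)\le\sum_{\rm short}\Phi(u)$. In the cut, long edges have $\Phi(u)\ge e^x$ and short edges have $\Phi(u)\le2e^x$. So every level cut has at least as many short edges as long ones. Since $H$ is connected, consecutive values of $\Psi$ differ by at most $\eta$.

**Step 2: doubling.** Let $x$ be a value of $\Psi$. Put $K=\lceil\log_2d\rceil$ and $V_j=\{u:|\Psi(u)-x|\le j\eta\}$. Suppose that $|V_{K+1}|\le d/4$.

For $j<K$, each vertex of $V_j$ has at least $d/2$ neighbors outside $V_{K+1}$. The corresponding edges are long, and each crosses one of the two level cuts bounding $V_j$. The short edges of these cuts have both ends in $V_{j+1}$. Thus
$$|V_j|\,d/2\le|V_{j+1}|^2\le|V_{j+1}|\,d/4 .$$
It follows that $|V_K|\ge2^K\ge d$, a contradiction.

So every value of $\Psi$ is within $(K+1)\eta$ of the values at more than $d/4$ vertices. A set of values with pairwise distances above $2(K+1)\eta$ therefore has at most $4n/d$ elements. Together with the bound on consecutive gaps, this shows that $\Psi$ has range $O(K\eta n/d)=\tilde O(n/d^4)$. ∎

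Since $\sum_uD_u\varphi(u)=1$, Lemma 9 yields
$$\Big|\log\frac{\pi(u)}{D_u/(2|E|)}\Big|=\tilde O\Big(\frac1d+\frac n{d^4}\Big).$$
This proves the last assertion of Theorem 2. It also shows that $F_{\min}\triangleq\min_{u\sim v}F(u,v)$ is at least $cn^{-2}\exp(-\tilde O(n/d^4))$. The following lemma completes the proof.

**Lemma 10 (From flows to cover time).** $t_{\rm cov}(H)\le n^C/F_{\min}$.

*Proof.* **Step 1: changing the initial graph.** Start at $x$ with two initial graphs $G$ and $G'$. Along the same sequence of observations, the two values of $q_j(e)$ differ by $O(\rho^j)$. By (2), and the corresponding formula for the atom, the log-likelihood ratio of the observations is at most
$$C\sum_{j\ge1}\rho^j\big(1+D_{X_{j-1}}Y_j\big).$$
Each variable $D_{X_{j-1}}Y_j$ exceeds $z$ with probability at most $e^{-\xi z}$. By convexity, the sum has a bounded exponential moment. So it exceeds $C\log n$ with probability at most $1/(16n)$. Hence there is a constant $C_2$ such that every finite-horizon trajectory event $\mathcal A$ satisfies
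$$\mathbb P_{x,G}(\mathcal A)\le n^{C_2}\,\mathbb P_{x,G'}(\mathcal A)+\frac1{16n}.$$

**Step 2: reaching a neighbor.** Let $xy\in E$. Kac's formula gives $F(y,x)\min_{G'}\mathbb E_{x,G'}T_y\le1$. By Markov's inequality and Step 1, for every $G$,
$$\mathbb P_{x,G}\big(T_y>16n^{C_2+1}/F_{\min}\big)\le\frac1{8n}.$$

**Step 3: covering.** Apply this bound successively along a tour of a spanning tree, which has fewer than $2n$ steps. From any state, the walker covers $H$ within $32n^{C_2+2}/F_{\min}$ rounds with probability at least $3/4$. Repeating after each failure bounds the expected cover time as claimed. ∎
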